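\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{\textbf{Poisson--Lognormal Regression under Multivariate Sample Selection without a First Step}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The correction for multivariate sample selection in Poisson regression begins by fitting a multivariate probit. We ask whether the selection equations have to be specified at all. With jointly normal errors and linear selection indices of full row rank, the correction term equals $p(x+d)/p(x)$, where $p$ is the probability of selection and $d$ is a constant vector. The same formula holds for every selection rule on which a normal outcome error acts as a displacement of the regressors.

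Within this class, and for continuous regressors with full support, $p$ and the first two factorial moments identify an unrestricted regression function and the error variance, unless $p$ has a Gaussian profile in some direction. No exclusion restriction is needed, and higher factorial moments never add identifying power.

For a log-linear regression on $k$ regressors, we estimate the slopes, the intercept and the error variance without fitting a selection model. The estimator is $\sqrt n$-consistent and asymptotically normal outside the same exceptional family. It requires a normalization of $d$, a large enough cube in the support, and $k$ continuous derivatives of either $p$ or the regressor density. We also derive the efficiency bound for the conditional mean restriction. Knowledge of $p$ lowers this bound exactly when the normalized $d$ is nonzero.
\end{abstract}

\section{Introduction}

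Many counts are recorded only for units that have passed several screens. Patents are counted for firms that invest in research and decide to apply, and cigarettes for smokers who agree to answer. If the screens share unobserved determinants with the count, a regression on the recorded units is generally inconsistent.

\citet{terza} adapted the two-step method of \citet{heckman79} to counts with one selection equation. \citet{morozov} extended it to $m$ equations with jointly normal errors, proved identification when the selection indices have full row rank, and recovered the outcome error variance from a factorial moment. His first step is a multivariate probit, for which the researcher has to list the screens, observe their results and assume normality of their errors. \citet{dolgikh} give weaker identification conditions for sequentially observed probit systems, with the list of equations and their normality maintained. In many data sets, however, all that is known about selection is whether the count was recorded.

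A large literature relaxes the distributional assumptions. \citet{das} allow nonparametric regression and selection functions by using excluded variables, and \citet{jochmans} treats multiplicative errors. Without exclusions, \citet{honore} obtain bounds, while \citet{escanciano} and \citet{kim} identify a parametric outcome index through nonlinearity of the selection equation. Kim allows several selection indices, and his general result uses one more continuous regressor than there are indices.

In these control function models an unrestricted correction absorbs the intercept. The intercept is then usually recovered from units selected with probability close to one, at nonparametric rates \citep{andrews,arulampalam}. Alternatives use a special regressor with large support \citep{lewbel} or a parametric selection model \citep[Proposition 2]{kim}. In the missing data literature, \citet{miao} identify normal outcome models without instruments when the response mechanism has a known monotone link.

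This paper keeps the outcome distribution of Terza and Morozov and asks how much of the first step is then needed. Under Morozov's rank condition, his correction term is the probability of selection at shifted regressors divided by the same probability at the actual regressors. This formula contains neither the number of equations nor the distribution of their errors. It defines a model with an unknown selection rule, restricted by the requirement that the outcome error enter as a displacement of the regressors.

We obtain three results for this model, outside an explicit family of selection probabilities. Theorem~\ref{th:id} identifies an unrestricted regression function from two factorial moments when the regressors have full support. Theorem~\ref{th:est} estimates a log-linear regression, intercept included, at rate $\sqrt n$ under support and smoothness conditions. It uses only a bounded set of regressor values, on which selection may be far from certain. Theorem~\ref{th:eff} computes the loss of efficiency from not knowing a smooth selection probability. Since we assume a normal outcome error, our model and the control function models are not nested.

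Several of the tools are classical. Exponential tilting translates a normal law, which is the simplest case of the formula of \citet{cameron} and also underlies Terza's correction. Unknown curves are compared up to a shift by \citet{hardle}. Our estimator combines infinitely many moments, as in \citet{carrasco}, with series weights whose bias is a product of two approximation errors, as in \citet{newey94} and \citet{neweyrobins}.

\section{Count data model with an unknown selection rule}

\subsection{Model}

Let $X\in\R^k$ be the regressors, $y^*$ the latent count and $Z\in\{0,1\}$ the selection indicator. We observe $(X,Z)$ for every unit, and $y=y^*$ when $Z=1$. The model consists of two conditions.

\begin{itemize}
\item[\textbf{B1.}] The error $\varepsilon\sim\mathcal N(0,\sigma^2)$, $\sigma^2>0$, is independent of $X$. Given $(X,\varepsilon,Z)$, the count $y^*$ is Poisson with mean $\exp\{g(X)+\varepsilon-\sigma^2/2\}$, where $g$ is a Borel function.
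\item[\textbf{B2.}] For some $d\in\R^k$ and some Borel function $\pi:\R^k\to[0,1]$,
\[
\P\{Z=1\mid X,\varepsilon\}=\pi(X+d\varepsilon/\sigma^2).
\]
The selection probability $p(x)=\E\,\pi(x+d\varepsilon/\sigma^2)$ is positive for all $x$.
\end{itemize}

The regression of interest is $\E[y^*\mid X=x]=e^{g(x)}$. Condition B2 says that the effect of $\varepsilon$ on selection can be offset by moving the regressors in a fixed, unknown direction. The rule $\pi$ need not be monotone or continuous.

Write $(y)_r=y(y-1)\cdots(y-r+1)$ and $q_r(x)=\E[Z(y)_r\mid X=x]$, so that $q_0=p$. Multiplying the $\mathcal N(0,\sigma^2)$ density by $\exp\{t\varepsilon-t^2\sigma^2/2\}$ gives the $\mathcal N(t\sigma^2,\sigma^2)$ density. Hence, for every real $t$,
\begin{equation}\label{eq:tilt}
\E\big[\pi(x+d\varepsilon/\sigma^2)\,e^{t\varepsilon-t^2\sigma^2/2}\big]=p(x+td).
\end{equation}
The $r$-th factorial moment of a Poisson variable is the $r$-th power of its mean, and therefore
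\begin{equation}\label{eq:shift}
q_r(x)=\exp\Big\{rg(x)+\frac{r(r-1)}2\sigma^2\Big\}\,p(x+rd),\qquad r=0,1,2,\ldots
\end{equation}
In particular,
\[
\E[y\mid X=x,Z=1]=e^{g(x)}\lambda(x),\qquad \lambda(x)=\frac{p(x+d)}{p(x)}.
\]
Since $p$ is observable, the correction contains only $k$ unknown numbers.

The leading case is a \emph{threshold system}:
\[
z_j=\I\{(c+AX+u)_j\ge0\},\qquad u=\delta\varepsilon/\sigma^2+V,\qquad Z=\tau(z_1,\ldots,z_m).
\]
Here $A$ is an $m\times k$ matrix of rank $m$, and $V$ is independent of $(X,\varepsilon)$. The vector $u$ has continuous marginal distributions and support $\R^m$. The function $\tau:\{0,1\}^m\to\{0,1\}$ depends on each of its arguments. For example, it may require all screens, at least one, or a majority to be passed.

The rank condition provides a vector $d$ with $Ad=\delta$. Then $c+AX+u=c+A(X+d\varepsilon/\sigma^2)+V$, so B2 holds. The model of \citet{morozov}, under his conditions A2 and A4, is the case of normal $V$ and $\tau=z_1\cdots z_m$. There $p(x)=\Phi_m(c+Ax;R)$ is real analytic, and $\lambda$ is his correction term.

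\subsection{Identification of the regression function}

Let $\Delta_vF(x)=F(x+v)-F(x)$. A vector $v$ is a \emph{period} if $\Delta_vp=0$ almost everywhere. The periods form a closed group $\Lambda$, and $N$ denotes the largest linear subspace of $\Lambda$. Adding a period to $d$ leaves \eqref{eq:shift} unchanged. We use one condition on the observable function $p$.

\begin{itemize}
\item[\textbf{B3.}] Every $v$ with $\Delta_v^3\ln p=0$ almost everywhere is a period.
\end{itemize}

Because $p\le1$, a failure of B3 means that for some $v$ almost every sequence $n\mapsto p(x+nv)$, $n\in\mathbb Z$, is either constant or a Gaussian curve, the latter on a set of positive measure. This is what we call a Gaussian profile.

\begin{proposition}\label{pr:threshold}
Every threshold system satisfies B3, with $\Lambda=N=\ker A$.
\end{proposition}

\begin{theorem}\label{th:id}
Let $X$ have a positive density on $\R^k$, and let $(g,\sigma^2,d,\pi)$ and $(\tilde g,\tilde\sigma^2,\tilde d,\tilde\pi)$ satisfy B1--B2. Equalities of functions are understood almost everywhere.
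\begin{itemize}
\item[(a)] If the two specifications have the same $q_0,q_1,q_2$, they have the same $q_r$ for every $r$.
\item[(b)] If in addition B3 holds, then $\tilde g=g$, $\tilde\sigma^2=\sigma^2$ and $\tilde d-d\in\Lambda$.
\item[(c)] If $g$ and $\tilde g$ are affine and B3 holds, equality of $q_0$ and $q_1$ already gives $\tilde g=g$ and $\tilde d-d\in\Lambda$.
\end{itemize}
If $p$ and $\tilde p$ are real analytic, it suffices that the density be positive on a nonempty open set. The equalities for $q_r$ and $g$ then refer to that set.
\end{theorem}

Thus, with full support, the regression function of a threshold system is identified although $m$, $c$, $A$, $\tau$ and the law of $V$ are unknown and no $z_j$ is observed. Every regressor may enter $g$ in an arbitrary way. Two moments are needed in (b), since the choice $\tilde d=0$, $\tilde\pi=p$, $e^{\tilde g}=q_1/p$ always reproduces $q_0$ and $q_1$.

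The source of identification is the way overdispersion varies with $x$. By \eqref{eq:shift},
\begin{equation}\label{eq:disp}
\ln\frac{q_2(x)q_0(x)}{q_1(x)^2}=\sigma^2+\Delta_d^2\ln p(x).
\end{equation}
This equation alone does not determine $d$. For example, $p(x)=\exp\{-e^{-x}\}$ satisfies B3, yet $\Delta_d^2\ln p=\Delta_{\tilde d}^2\ln p$ whenever $e^{-d}+e^{-\tilde d}=2$. The proof in Appendix~\ref{app:id} also uses the fact that $\ln p$ can fall at most quadratically along $d$. This bound permits a Liouville argument on the lattice generated by two competing shifts.

Neither B3 nor B2 can simply be dropped, even if the whole distribution of the data is used. Take $k=1$, $d=\sigma^2=1$ and $\pi(x)=e^{-x^2/2}$. Then $p(x)=e^{-x^2/4}/\sqrt2$, and $\varepsilon$ given $X=x$, $Z=1$ is $\mathcal N(-x/2,1/2)$. The same data are generated by
\[
\tilde g(x)=g(x)-x/2-1/4,\qquad\tilde\sigma^2=1/2,\qquad\tilde d=0,\qquad\tilde\pi=p.
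\]
Now multiply $\P\{Z=1\mid X,\varepsilon\}$ by $\Phi(X)$ in both specifications. They remain observationally equivalent and the second satisfies B1--B3, but the first no longer satisfies B2.

\section{Estimation without a selection model}

\subsection{Minimum distance}

From now on $g(x)=\bar x'\beta_*$ with $\bar x=(1,x')'$. The parameter $\theta=(\beta',d')'$ ranges over $\Theta=\mathcal B\times\mathcal D$, where $\mathcal B$ is compact and $\mathcal D$ is a closed ball centred at zero. We fit the equation
\begin{equation}\label{eq:mean}
q_1(x)=e^{\bar x'\beta}p(x+d)
\end{equation}
on a bounded open cube $W$, under the following conditions.

\begin{itemize}
\item[\textbf{B4.}] The $n$ observations are independent and identically distributed. Among the vectors that differ from the true $d$ by a period there is a unique shortest one, $d_*$. The point $\theta_*=(\beta_*',d_*')'$ is interior to $\Theta$.
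\item[\textbf{B5.}] On a closed cube $\mathcal X\supset W+2\mathcal D$, the regressors have a density $f$ that is bounded and bounded away from zero. Either $f\in C^k(\mathcal X)$ or $p\in C^k(\R^k)$.
\end{itemize}

For a threshold system the shortest vector is always unique and equals $A'(AA')^{-1}\delta$. The researcher need not know which alternative in B5 holds, and the other function may be merely measurable.

Put $p_*(x)=p(x+d_*)$. We call $W$ \emph{identifying} if it has two properties.
\begin{itemize}
\item[(i)] Every $\theta\in\Theta$ that satisfies \eqref{eq:mean} almost everywhere on $W$ has $\beta=\beta_*$ and $d-d_*\in\Lambda$.
\item[(ii)] If $(\bar x'b)p_*+\partial_vp_*=0$ on $W$ in the sense of distributions, then $b=0$ and $v\in N$.
\end{itemize}

\begin{proposition}\label{pr:window}
Under B1--B4 there is a bounded cube, depending on the model and on $\Theta$, such that every $W$ containing it is identifying. If $p$ is real analytic, every $W$ is identifying.
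\end{proposition}

The estimator has two ingredients. The first is a set of weights that depend only on the regressors. Divide $\mathcal X$ into $K=\lceil n^{1/(2k)}\rceil^k$ equal cubes. Let $\mathcal V_n$ consist of the functions that are polynomials of degree less than $k$ on each cube and vanish outside $\mathcal X$. The weights minimize $\sum_iw_i^2$ subject to
\[
\sum_{i=1}^nw_iF(X_i)=\int F(x)\,dx\qquad\text{for all }F\in\mathcal V_n.
\]
They are set to zero if these equations have no solution.

The second ingredient is a family of test functions. Let $\chi\in C^\infty(\R^k)$ be positive on $W$ and zero elsewhere, and put
\[
h(x)=\chi(x)\big(x^\alpha/\sqrt{\alpha!}\big)_\alpha\in\ell^2,
\]
where $\alpha$ runs over all multi-indices. Finitely many further $C^\infty$ coordinates that vanish outside $W$ may be appended. Define
\begin{align*}
\widehat M(\theta)&=\sum_{i=1}^nw_iZ_i\big\{h(X_i)e^{-\bar X_i'\beta}y_i-h(X_i-d)\big\},\\
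\widehat\theta&\in\arg\min_{\theta\in\Theta}\ \|\widehat M(\theta)\|^2+n^{-3/4}|d|^2.
\end{align*}
The criterion is an explicit double sum, because $\sum_\alpha x^\alpha\tilde x^\alpha/\alpha!=e^{x'\tilde x}$. The penalty selects $d_*$ without knowledge of $N$, and hence without knowledge of the number of selection equations.

The population counterpart of $\widehat M$ is the smooth function
\[
M(\theta)=\int h(x)e^{-\bar x'\beta}q_1(x)\,dx-\int h(x-d)p(x)\,dx.
\]
Let $J=\partial M(\theta_*)/\partial\theta'$, with Moore--Penrose inverse $J^+$, and let $\Pi$ be the orthogonal projection onto $\R^{k+1}\times N^\perp$. Put
\[
\psi_i=\frac{h(X_i)e^{-\bar X_i'\beta_*}\{Z_iy_i-q_1(X_i)\}-h(X_i-d_*)\{Z_i-p(X_i)\}}{f(X_i)}
\]
for $X_i\in\mathcal X$, and $\psi_i=0$ otherwise.

\begin{theorem}\label{th:est}
Let B1--B5 hold with $g(x)=\bar x'\beta_*$, and let $W$ be identifying. Then $\widehat\theta\overset p\to\theta_*$ and
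\[
\sqrt n\,\Pi(\widehat\theta-\theta_*)=-\frac1{\sqrt n}\sum_{i=1}^nJ^+\psi_i+o_p(1)\overset d\to\mathcal N(0,\Sigma),\qquad\Sigma=\Var(J^+\psi_i).
\]
In particular, all of $\widehat\beta$, including the intercept, is $\sqrt n$-consistent and asymptotically normal.
\end{theorem}

Appendix~\ref{app:est} proves Proposition~\ref{pr:window}, Theorem~\ref{th:est} and the claims of the next subsection.

\subsection{Error variance and standard errors}

Equation \eqref{eq:shift} with $r=2$ suggests
\[
\widehat\sigma^2=\ln\frac{\sum_iw_iZ_i\chi(X_i)e^{-2\bar X_i'\widehat\beta}(y_i)_2}{\sum_iw_iZ_i\chi(X_i-2\widehat d)}.
\]
Under the conditions of Theorem~\ref{th:est}, $(\widehat\beta,\widehat\sigma^2)$ is jointly asymptotically normal at rate $\sqrt n$. The same follows for the estimator $\widehat\beta_0-\widehat\sigma^2/2$ of Morozov's structural constant.

For standard errors, let $\widehat p$ and $\widehat q_1$ be the least squares fits of $Z$ and $Zy$ on $\mathcal V_n$. Obtain $\widehat\psi_i$ from $\psi_i$ by substituting $\widehat\theta$, $\widehat p$ and $\widehat q_1$, and replacing $1/f(X_i)$ by $nw_i$. With $\widehat J=\partial\widehat M(\widehat\theta)/\partial\theta'$, set
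\[
\widehat H=(\widehat J'\widehat J+n^{-1/4}I)^{-1}\widehat J',\qquad
\widehat\Sigma=\frac1n\sum_{i=1}^n(\widehat H\widehat\psi_i)(\widehat H\widehat\psi_i)'.
\]
Under the same conditions, $\widehat\Sigma\overset p\to\Sigma$.

\subsection{Efficiency}

Let $\mathcal P$ consist of all laws of $(X,Z,Zy)$ that satisfy \eqref{eq:mean} on $W$ for some $\theta$ near $\theta_*$ with $d\in N^\perp$. Like the second steps of Terza and Morozov, this model restricts only the conditional mean of the count. Let the columns of $Q$ be an orthonormal basis of $\R^{k+1}\times N^\perp$, and write $\nu(x)=\Var(y\mid X=x,Z=1)$. Define
\[
s=Q'\begin{pmatrix}p_*\bar x\\ \nabla p_*\end{pmatrix},\qquad
v_1=\frac{e^{-2\bar x'\beta_*}p\,\nu}{f},\qquad v_0=\frac{p(1-p)}f.
\]
Extend functions in $L^2(W)$ by zero, and define $\mathsf D:L^2(W)\to L^2(\mathcal X)$ and an operator $\mathsf S$ on $L^2(W)$ by
\[
(\mathsf DF)(x)=\lambda(x)F(x)-F(x-d_*),\qquad\mathsf S=v_1+\mathsf D^*v_0\mathsf D.
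\]
The operator $\mathsf S$ links $x$ only to $x\pm d_*$, so it is inverted by solving finite tridiagonal systems. Put
\[
\mathcal I=\int_Ws\,(\mathsf S^{-1}s)'\,dx,\qquad\mathcal I_0=\int_W\frac{ss'}{v_1}\,dx.
\]
The matrix $\mathcal I_0^{-1}$ is the bound of \citet{chamberlain} for a researcher who knows $p$.

\begin{theorem}\label{th:eff}
Let the conditions of Theorem~\ref{th:est} hold, with $p\in C^k(\R^k)$ and $p<1$.
\begin{itemize}
\item[(a)] Every estimator of $Q'\theta$ that is regular in $\mathcal P$ has asymptotic covariance at least $\mathcal I^{-1}$.
\item[(b)] By appending finitely many coordinates to $h$, one can make $Q'\Sigma Q$ arbitrarily close to $\mathcal I^{-1}$.
\item[(c)] If $d_*=0$, then $\mathcal I=\mathcal I_0$. Otherwise $\mathcal I_0-\mathcal I$ is positive definite.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:eff}. The coordinates in (b) depend on the true law, and we do not study their estimation.

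\section{Example with normal regressors}

The simulation design of \citet{morozov} has $X\sim\mathcal N(0,R_x)$ in $\R^5$ and two selection equations. Both $f$ and $p$ are analytic, and $N$ has dimension three. Theorem~\ref{th:est} applies with any $W$, provided $\theta_*$ is interior to $\Theta$. Since $f$ is smooth and positive, it still applies, with $W$ large enough, if the two probits are replaced by any threshold system.

Normal regressors also give \eqref{eq:mean} a form that needs no weights. Write $\beta_*=(\beta_0,\beta_x')'$. Since $f(x-d)=f(x)\exp\{x'R_x^{-1}d-d'R_x^{-1}d/2\}$, a change of variables gives, for every bounded Borel $F$,
\[
\E[Zy\,F(X+d)]=\E\big[Ze^{b_0+b'X}F(X)\big],
\]
where
\[
b=\beta_x+R_x^{-1}d,\qquad b_0=\beta_0-d'\beta_x-d'R_x^{-1}d/2.
\]
Weighting the selected units by their counts therefore tilts and translates the distribution of their regressors, for every rule that satisfies B2. The estimating equations of a naive Poisson regression allow for the tilt and omit the translation.

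\section{Conclusion}

Under the rank condition of \citet{morozov}, the selection system affects the factorial moments of the count only through the overall selection probability and one shift vector. Normality of the selection errors, knowledge of their number and observation of the separate screens can all be dispensed with. With full support, two factorial moments identify an unrestricted regression function. Under B4--B5, a log-linear regression and its intercept can be estimated at the parametric rate from an identifying cube.

The method relies on a normal outcome error and on B2, and it needs continuous regressors whose support accommodates the shift. It does not recover correlations for individual screens. The limit theory holds for each fixed selection rule and is not claimed to be uniform over rules. Finite-sample performance remains to be studied.

\appendix

\section{Proofs of the identification results}\label{app:id}

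\subsection{Proof of Proposition~\ref{pr:threshold}}

Write $p(x)=H(c+Ax)$, where $H(\eta)$ is the probability of selection at the index vector $\eta$. The function $H$ is continuous because the marginals of $u$ are continuous. It lies strictly between zero and one because $u$ has full support and $\tau$ is not constant.

Suppose that $\Delta_v^3\ln p=0$ almost everywhere, and put $a=Av$. Since $A$ is onto, $\Delta_a^3\ln H=0$ on $\R^m$. Assume $a_j\ne0$. Choose values of the other arguments of $\tau$ at which $\tau$ depends on $z_j$. For $l\ne j$, send $\eta_l$ to $+\infty$ or $-\infty$ according to whether the chosen $z_l$ is one or zero. Then
\[
H(\eta+na)\to G(\eta_j+na_j),
\]
where $G(t)$ is $\P\{t+u_j\ge0\}$ or its complement, so that $0<G<1$. Hence $n\mapsto\ln G(na_j)$ has zero third differences and is a polynomial on $\mathbb Z$. It tends to zero at one end of $\mathbb Z$, so it vanishes identically. This contradicts $G<1$.

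Thus $Av=0$, and $v$ is a period. Every period satisfies $\Delta_v^3\ln p=0$, so $\Lambda=\ker A$. \qed

\subsection{Proof of Theorem~\ref{th:id}}

\emph{Growth.} Let $T=\exp\{t\varepsilon-t^2\sigma^2/2\}$, so that $\E[1/T]=e^{t^2\sigma^2}$. Abbreviate $\pi(x+d\varepsilon/\sigma^2)$ by $\pi$. The Cauchy--Schwarz inequality, \eqref{eq:tilt} and $\pi\le1$ give
\[
p(x)^2\le\E[\pi T]\,\E[\pi/T]\le p(x+td)\,e^{t^2\sigma^2}.
\]
Therefore, for all $x$ and $t$,
\begin{equation}\label{eq:growth}
2\ln p(x)-t^2\sigma^2\le\ln p(x+td)\le0.
\end{equation}
The same holds for $(\tilde p,\tilde d,\tilde\sigma^2)$.

\emph{Reduction to a lattice.} Suppose that $q_0,q_1,q_2$ agree, and put $\kappa=\tilde\sigma^2-\sigma^2$. By \eqref{eq:disp}, almost everywhere on $\R^k$,
\begin{equation}\label{eq:two}
\tilde p=p,\qquad\Delta_d^2\ln p-\Delta_{\tilde d}^2\ln p=\kappa.
\end{equation}
In the analytic case the first equality, and then the second, extend from the open set to $\R^k$. For almost every $x$, \eqref{eq:two} holds at all of the countably many points $x+jd+l\tilde d$ with $(j,l)\in\mathbb Z^2$. Fix such an $x$ and define
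\[
L(j,l)=\ln p(x+jd+l\tilde d),\qquad U(j,l)=L(j+1,l)-L(j,l+1).
\]
Applying \eqref{eq:growth} once for each specification yields
\[
4L(0,0)-2j^2\sigma^2-l^2\tilde\sigma^2\le L(j,l)\le0.
\]
Hence $L$ and $U$ are $O(1+j^2+l^2)$. The second equality in \eqref{eq:two} becomes
\begin{equation}\label{eq:harm}
U(j+1,l)+U(j,l+1)-2U(j,l)=\kappa.
\end{equation}

\emph{The function $U$ is affine.} We use the standard Fourier proof of Liouville's theorem. By polynomial growth, $\widehat U=\sum_{j,l}U(j,l)e^{-\mathrm i(js+lt)}$ is a distribution on the two-dimensional torus. By \eqref{eq:harm}, $(e^{\mathrm is}+e^{\mathrm it}-2)\widehat U$ is a multiple of the Dirac mass at the origin. The factor $e^{\mathrm is}+e^{\mathrm it}-2$ vanishes only at the origin. Thus $\widehat U$ is supported there and is a finite combination of derivatives of the Dirac mass. It follows that $U$ is a polynomial, of degree at most two by the growth bound.

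Let $U_2$ be its homogeneous quadratic part. The terms of degree one in \eqref{eq:harm} give $(\partial_j+\partial_l)U_2=0$, so $U_2=a(j-l)^2$ for some constant $a$. Now
\begin{equation}\label{eq:diag}
L(n+1,-n-1)-L(n,-n)=U(n,-n-1).
\end{equation}
The right side is $4an^2+O(n)$, so $L(n,-n)=\frac43an^3+O(n^2)$. The growth bound forces $a=0$. Hence
\[
U(j,l)=U(0,0)+a_1j+a_2l,\qquad a_1+a_2=\kappa.
\]

\emph{Part (a).} Equality of the first moments gives $U(0,0)=\tilde g(x)-g(x)$. By telescoping,
\[
L(r,0)-L(0,r)=\sum_{j=0}^{r-1}U(j,r-1-j)=r\{\tilde g(x)-g(x)\}+\frac{r(r-1)}2\kappa.
\]
By \eqref{eq:shift}, this says that $q_r(x)=\tilde q_r(x)$.

\emph{Part (b).} Put $v=d-\tilde d$. By \eqref{eq:diag}, the sequence $L(n,-n)=\ln p(x+nv)$ has affine increments. Thus $\Delta_v^3\ln p=0$ almost everywhere, and $v\in\Lambda$ by B3. Then $p(\cdot+rd)=p(\cdot+r\tilde d)$ almost everywhere. Equation \eqref{eq:shift} with $r=1$ gives $\tilde g=g$, and with $r=2$ it gives $\tilde\sigma^2=\sigma^2$.

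\emph{Part (c).} We have $e^{g(x)}p(x+d)=e^{\tilde g(x)}p(x+\tilde d)$ almost everywhere on $\R^k$, by continuation in the analytic case. So $\Delta_v\ln p$ is affine for $v=d-\tilde d$, and $\Delta_v^3\ln p=0$. By B3, $v$ is a period, and therefore $\tilde g=g$. \qed

\section{Derivation of the limit distribution}\label{app:est}

\subsection{The moment function and Proposition~\ref{pr:window}}

A compactly supported distribution that annihilates all polynomials is zero, because its Fourier transform is entire and has zero Taylor coefficients. Hence a distribution that annihilates every $\chi(x)x^\alpha$ vanishes on $W$. We have
\begin{align*}
M(\theta)&=\int h(x)\{e^{-\bar x'\beta}q_1(x)-p(x+d)\}\,dx,\\
J(b',v')'&=-\big\langle(\bar x'b)p_*+\partial_vp_*,\,h\big\rangle.
\end{align*}
Thus $M(\theta)=0$ exactly when \eqref{eq:mean} holds almost everywhere on $W$. The function $M$ is invariant under translations by $\{0\}\times\Lambda$. Under (ii), $\ker J=\{0\}\times N$.

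We first check (i) and (ii) with $\R^k$ in place of $W$. Property (i) follows as in the proof of Theorem~\ref{th:id}(c). For (ii), suppose that $(\bar x'b)p_*+\partial_vp_*=0$ on $\R^k$. If $v=0$, then $b=0$ because $p_*>0$. If $v\ne0$, choose a polynomial $\varrho$ of degree at most two with $\partial_v\varrho=\bar x'b$. Then $\partial_v(e^\varrho p_*)=0$, so $e^\varrho p_*$ is almost everywhere invariant under each translation by $tv$. This gives $\Delta_{tv}^3\ln p=0$ for every $t$, and B3 yields $v\in N$. Then $\partial_vp_*=0$, and so $b=0$.

If $p$ is analytic, the equations in (i) and (ii) extend from any $W$ to $\R^k$. This proves the second claim of the proposition.

In general, let $W_j=(-j,j)^k$. The solution spaces of the equation in (ii) on $W_j$ are finite-dimensional and decrease to $\{0\}\times N$. Hence (ii) holds from some $j_0$ on. Let $S=\theta_*+(\{0\}\times\Lambda)$. The moment function of $W_{j_0}$ is invariant under $\{0\}\times\Lambda$, and its derivative at $\theta_*$ is injective on $\R^{k+1}\times N^\perp$. So there is $\epsilon>0$ such that all its zeros within distance $\epsilon$ of $S$ belong to $S$.

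The sets of $\theta\in\Theta$ that solve \eqref{eq:mean} on $W_j$ are compact and decrease to $S\cap\Theta$. For large $j\ge j_0$ they lie within distance $\epsilon$ of $S$, and hence in $S$. Such a $W_j$ is identifying, and so is every larger cube. \qed

\subsection{The weights}

Functions of $x$ in this subsection are set to zero outside $\mathcal X$. Let $\omega=1/f$ on $\mathcal X$. Write $\P_n$ for the sample mean and $\|\cdot\|_2$ for the norm of $L^2(f)$. Constants $C$ do not depend on $n$.

\begin{lemma}\label{le:w}
Let $T_i$ be a fixed function of the $i$-th observation with values in a separable Hilbert space. Suppose that $\E[\|T_i\|^2\mid X_i]$ is bounded on $\mathcal X$, and put $t(x)=\E[T_i\mid X_i=x]$. If $f$ is bounded and bounded away from zero on $\mathcal X$, and $f$ or $t$ is $C^k$ there, then
\[
\sum_{i=1}^nw_iT_i-\int_{\mathcal X}t(x)\,dx=\P_n[\omega\,(T-t)]+o_p(n^{-1/2}).
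\]
\end{lemma}

\begin{proof}
Let $\phi$ be the vector of elements of an $L^2(f)$-orthonormal basis of $\mathcal V_n$, chosen cell by cell. Rescaling and equivalence of norms on polynomials of bounded degree give $|\phi(x)|^2\le CK$. Put $\gamma=\int\phi\,dx=\E[\phi\omega]$. By Bessel's inequality, the block of $\gamma$ belonging to one cell has norm at most $CK^{-1/2}$. Hence the projection $\omega_n=\phi'\gamma$ of $\omega$ is uniformly bounded.

The matrix $\widehat G=\P_n[\phi\phi']$ has mean $I$ and consists of $K$ diagonal blocks of fixed size. Each entry is an average of variables whose absolute values and second moments are at most $CK$. Since $K\asymp\sqrt n$, Bernstein's inequality and a union bound give
\[
\P\{\|\widehat G-I\|>1/2\}\le CKe^{-n/(CK)}\to0.
\]
We work on the complementary event, which depends only on the regressors. There $nw_i=\widehat\omega(X_i)$, where $\widehat\omega=\phi'\widehat\gamma$ and $\widehat\gamma=\widehat G^{-1}\gamma$. The blockwise bounds show that $\widehat\omega$ is uniformly bounded. Moreover,
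\[
|\widehat\gamma-\gamma|=\big|\widehat G^{-1}(\P_n-\E)[\phi\omega_n]\big|=O_p(\sqrt{K/n}).
\]

Let $e_n$ be the residual from the coordinatewise $L^2(f)$ projection of $t$ on $\mathcal V_n$. Both $\|e_n\|_2$ and $\|\omega-\omega_n\|_2$ tend to zero, because continuous functions are dense and the cells shrink. The cells have sides of order $n^{-1/(2k)}$, so Taylor's theorem makes at least one of these norms $O(n^{-1/2})$. Thus
\begin{equation}\label{eq:prod}
\|e_n\|_2\,\|\omega-\omega_n\|_2=o(n^{-1/2}),\qquad\P_n(\widehat\omega-\omega)^2=o_p(1).
\end{equation}

The weights integrate $t-e_n$ exactly, and $\int e_n\,dx=\E[(\omega-\omega_n)e_n]$ by orthogonality. The remainder in the lemma therefore equals
\[
\P_n[(\widehat\omega-\omega)(T-t)]+\P_n[\omega_ne_n]+(\widehat\gamma-\gamma)'\P_n[\phi e_n]-\E[(\omega-\omega_n)e_n].
\]
Given the regressors, the first term has mean zero and second moment at most $Cn^{-1}\P_n(\widehat\omega-\omega)^2$. The second has mean zero and second moment at most $Cn^{-1}\|e_n\|_2^2$. Since $\E[\phi e_n]=0$, we have $\E\|\P_n[\phi e_n]\|^2\le CKn^{-1}\|e_n\|_2^2$, so the third is $O_p(\|e_n\|_2K/n)$. The fourth is bounded by the product in \eqref{eq:prod}. All four are $o_p(n^{-1/2})$.
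\end{proof}

\subsection{Proof of Theorem~\ref{th:est}}

Regard
\[
T_i:\ \theta\mapsto Z_i\{h(X_i)e^{-\bar X_i'\beta}y_i-h(X_i-d)\}
\]
as an element of the $\ell^2$-valued Sobolev space of order $k+2$ on an open ball containing $\Theta\subset\R^{2k+1}$. This Hilbert space embeds continuously in $C^1$. By \eqref{eq:shift}, the conditional second moment of $T_i$ is bounded on $\mathcal X$, and its conditional mean is $C^k$ whenever $p$ is. Since $W+\mathcal D\subset\mathcal X$, Lemma~\ref{le:w} gives
\[
\widehat M(\theta_*)=\P_n\psi+o_p(n^{-1/2}).
\]
It also shows that $\widehat M-M$ is $O_p(n^{-1/2})$ uniformly on $\Theta$, and that the same holds for its first derivative near $\theta_*$.

Comparing the criterion at $\widehat\theta$ and at $\theta_*$ gives
\[
\|\widehat M(\widehat\theta)\|^2+n^{-3/4}|\widehat d|^2\le O_p(n^{-1})+n^{-3/4}|d_*|^2.
\]
Hence $M(\widehat\theta)=o_p(1)$ and $|\widehat d|\le|d_*|+o_p(1)$. By (i) and B4, the continuous function $\|M(\theta)\|+(|d|-|d_*|)_+$ vanishes on the compact set $\Theta$ only at $\theta_*$. Therefore $\widehat\theta\overset p\to\theta_*$.

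Put $\widehat t=Q'(\widehat\theta-\theta_*)$ and $\Gamma=JQ$, which is injective by (ii). Invariance along $N$ gives $M(\widehat\theta)=M(\theta_*+Q\widehat t)$. Together with the bound on the derivative of $\widehat M-M$, this yields
\[
\widehat M(\widehat\theta)=\Gamma\widehat t+\P_n\psi+o_p(|\widehat t|+n^{-1/2}).
\]
With probability tending to one, $\widehat\theta$ is interior, and its first-order condition gives $Q'\widehat J'\widehat M(\widehat\theta)=O(n^{-3/4})$. Since $\widehat J\overset p\to J$,
\[
\Gamma'\Gamma\widehat t+\Gamma'\P_n\psi=o_p(|\widehat t|+n^{-1/2}).
\]
Thus $\widehat t=-(\Gamma'\Gamma)^{-1}\Gamma'\P_n\psi+o_p(n^{-1/2})$. Finally, $Q\widehat t=\Pi(\widehat\theta-\theta_*)$ and $Q(\Gamma'\Gamma)^{-1}\Gamma'=J^+$, and the central limit theorem applies. \qed

\subsection{The estimators of $\sigma^2$ and $\Sigma$}

Apply Lemma~\ref{le:w} in the same way to the numerator and denominator in $\widehat\sigma^2$, using $W+2\mathcal D\subset\mathcal X$. Their limits are
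\[
\int\chi(x)e^{-2\bar x'\beta}q_2(x)\,dx,\qquad\int\chi(x-2d)p(x)\,dx.
\]
These functions of $\theta$ are smooth, positive and invariant along $N$. By \eqref{eq:shift}, their ratio at $\theta_*$ is $e^{\sigma^2}$. Substituting the expansion of $\widehat t$ shows that both sample quantities are asymptotically linear. The delta method gives joint normality of $(\widehat\beta,\widehat\sigma^2)$.

Invariance along $N$ and $\widehat t=O_p(n^{-1/2})$ give $\widehat J-J=O_p(n^{-1/2})$. Let $H_n=(J'J+n^{-1/4}I)^{-1}J'$, which converges to $J^+$. Then
\[
\widehat H-H_n=(\widehat J'\widehat J+n^{-1/4}I)^{-1}\big\{(\widehat J-J)'-(\widehat J'\widehat J-J'J)H_n\big\}=O_p(n^{-1/4}).
\]
The empirical mean squared errors of $\widehat p$ and $\widehat q_1$ on $\mathcal X$ are bounded by those of the population projections plus $O_p(K/n)$, so they tend to zero. Replacing $\omega$ by $\widehat\omega$ in $\psi_i$ has a vanishing effect in empirical mean square, by \eqref{eq:prod} and conditioning on the regressors. Since $\widehat\omega$ is bounded and $\widehat\theta$ is consistent, $\P_n\|\widehat\psi-\psi\|^2=o_p(1)$. The law of large numbers now gives $\widehat\Sigma\overset p\to\Sigma$. \qed

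\section{Derivation of the efficiency bound}\label{app:eff}

Write $\mu=q_1/p$. A Poisson mixture has $\nu\ge\mu$. Together with \eqref{eq:shift} and continuity of $p$, this shows that $v_0$ and $v_1$ are bounded and bounded away from zero on $\mathcal X$. Hence $\mathsf S$ is positive and invertible. By (ii), the coordinates of $s$ are linearly independent on $W$, so $\mathcal I$ is positive definite.

\emph{Part (a).} Let $\xi$ be a smooth vector function of the same dimension as $s$, with compact support in the interior of $\mathcal X$. For small $t$ put
\[
\theta_t=\theta_*+Qt,\qquad p_t=p+t'\xi,\qquad\mu_t(x)=e^{\bar x'\beta_t}\,\frac{p_t(x+d_t)}{p_t(x)}.
\]
For a truncation level $B$, define
\[
\zeta_B=\frac{\min(y,B)-\E[\min(y,B)\mid X,Z=1]}{\Cov(y,\min(y,B)\mid X,Z=1)}.
\]
On $W$, the conditional third moments of $y$ are bounded and $\nu$ is bounded away from zero. So $\zeta_B$ is bounded for each large $B$, and it converges in mean square to $(y-\mu)/\nu$ as $B\to\infty$.

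Keep the law of $X$ and replace $p$ by $p_t$. For $X\in W$, multiply the law of $y$ given $X$ and $Z=1$ by $1+(\mu_t-\mu)\zeta_B$, which changes its mean to $\mu_t$. This defines a submodel of $\mathcal P$ with parameter $\theta_t$. Its likelihood ratios are continuously differentiable in $t$, with bounded derivatives, so it is differentiable in quadratic mean.

At $t=0$ we have $\partial\mu_t/\partial t=e^{\bar x'\beta_*}(s-\mathsf D^*\xi)/p$. As $B\to\infty$, the Fisher information therefore tends to
\[
\int_{\mathcal X}\frac{\xi\xi'}{v_0}\,dx+\int_W\frac{(s-\mathsf D^*\xi)(s-\mathsf D^*\xi)'}{v_1}\,dx.
\]
This expression is continuous in $\xi\in L^2(\mathcal X)$. At $\xi=v_0\mathsf D\mathsf S^{-1}s$ we have $s-\mathsf D^*\xi=v_1\mathsf S^{-1}s$, and the expression equals $\mathcal I$. Hence there are submodels with information arbitrarily close to $\mathcal I$.

The convolution theorem \citep[Theorem 8.8]{vdv} applies to a model that is differentiable in quadratic mean with nonsingular information. It states that the limit law of a regular estimator is the convolution of some law with the centred normal law whose covariance is the inverse information. Applying it to these submodels proves (a).

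\emph{Part (b).} A scalar coordinate $F$ of $h$ contributes the row $-\int Fs'\,dx$ to $\Gamma$. Since $Zy-q_1=Z(y-\mu)+\mu(Z-p)$, the corresponding coordinate of $\psi$ is
\[
\frac{Fe^{-\bar X'\beta_*}Z(y-\mu)+(\mathsf DF)(Z-p)}{f}.
\]
Its two terms are uncorrelated, so its variance is $\int F\,\mathsf SF\,dx$.

Let $h_1$ be smooth, compactly supported in $W$ and close to $\mathsf S^{-1}s$ in $L^2(W)$. Then $\Gamma_1=\int h_1s'\,dx$ is close to $\mathcal I$ and is invertible. Append $Bh_1$ to $h$. As $B\to\infty$,
\[
Q'\Sigma Q\to\Gamma_1^{-1}\Big\{\int h_1(\mathsf Sh_1)'\,dx\Big\}(\Gamma_1^{-1})'.
\]
The right side tends to $\mathcal I^{-1}$ as $h_1\to\mathsf S^{-1}s$.

\emph{Part (c).} If $d_*=0$, then $\lambda=1$ and $\mathsf D=0$, so $\mathcal I=\mathcal I_0$. Let $d_*\ne0$. If $\mathsf DF=0$, the bounded set $\{F\ne0\}$ is invariant, up to a null set, under translation by $d_*$. It is therefore null, and $\mathsf D$ is injective.

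For a vector $a\ne0$, put $F=\mathsf S^{-1}(s'a)\ne0$. Then
\[
a'\mathcal Ia=2\int Fs'a-\int v_1F^2-\int v_0(\mathsf DF)^2<2\int Fs'a-\int v_1F^2\le a'\mathcal I_0a.
\]
Hence $\mathcal I_0-\mathcal I$ is positive definite. \qed

\end{document}
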